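\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cl}{\operatorname{cl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Coactive Learning for Arbitrary Utility Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In coactive learning, a solver proposes solutions and learns from the local edits that an expert makes to them. The existing theory centers on linear utilities. We determine which classes of bounded utilities can be learned in this way when feasible sets and edit operators are arbitrary. The expert's average effort can be driven to zero if and only if the class's pairwise comparisons have finite Littlestone dimension at every scale. Consequently, every class that can be learned from optimal solutions can also be learned from local edits. We also find the worst-case number of corrections for classes of dimension $L$, over $T$ problems, when each edit gains more than $\kappa$. For deterministic learners it is exactly $\min\{T,2^{L+1}-2\}$. For randomized learners it is $\min\{T,2^L,\sqrt{LT/\kappa}\}$, up to a logarithmic factor. If the learner may show two solutions and let the expert edit the better one, it falls to $\Theta(\min\{T,L\})$. The characterization extends to any number of proposals through a generalization of Landau's theorem on kings in tournaments. All our learners tolerate faulty corrections.
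\end{abstract}

\section{Introduction}

An expert who cannot write down an objective function, or optimize one, can often still improve a solution that is put in front of them. Coactive learning \citep{sj12} turns these improvements into a training signal. \citet{gft14} adapted it to hard combinatorial problems, where the expert makes only local edits and the learner's aim is to keep the number of edits small. They proved that Perceptron-style learners drive the average number of edits to zero when the utility is linear in known features.

The linear theory has since advanced considerably, much of it under the names contextual recommendation and online inverse optimization. It now includes logarithmic regret \citep{gollapudi21}, optimal horizon-independent regret \citep{sakaue26,gupta26}, and finite mistake bounds for integer programs \citep{kitaoka26}. These results do not say whether the premise of the framework holds beyond linear models. Can small improvements always replace optimal solutions, and at what price?

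Consider a dispatcher who edits delivery routes. Her utility may collapse when a hidden budget is exceeded. It may pass a complicated score through a response curve that changes from day to day. Her edits show only which of two routes she prefers, so there may be no way to estimate utility values. We could instead keep many candidate utilities and let them vote. But the vote can be cyclic: every route may have an edit that almost all candidates endorse. The dispatcher then keeps working while the learner eliminates almost nothing.

The closest earlier work concerns learning a ranking from wrongly ordered pairs. \citet{amm26} treat the class of all rankings and classes of linear rankings, and use such Condorcet cycles in a lower bound that we adapt. The general query bounds of \citet{cf20} imply that a class of strict rankings of Littlestone dimension $L$ can be learned with $3^L$ proposed rankings, or with $O(L)$ queries if exact comparisons may also be requested. Those bounds need every pair to have a definite label. An expert who ignores small differences supplies no such labels. \citet{joshi25} handle arbitrary finite reward classes, with correct demonstrations as feedback.

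Our first contribution is a characterization of coactive learnability that, to our knowledge, is the first for general utility classes. The only obstruction to learning already occurs on problems with two feasible solutions, where an improvement is an optimal solution. This establishes the premise of the framework for every bounded class. More generally, a learner that shows $k$ solutions can succeed on all problems if it can succeed on those with $k+1$ solutions.

Our second contribution is to determine the price. Determinism can cost exponentially many corrections. Randomization gives a $1/\sqrt T$ average cost, up to a logarithm, with polynomial dependence on the dimension. A second proposal gives a number of corrections linear in the dimension and independent of $T$. These results concern the expert's effort and place no limit on computation. We also give a polynomial-time reduction to online binary classification for explicitly listed feasible sets, at a slower rate.

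\section{Problem Setup}

Let $\mathcal X$ be a set of problems, $\mathcal Y$ a set of solutions, and $\U$ any nonempty class of functions $\mathcal X\times\mathcal Y\to[0,1]$. The learner knows $\U$. The expert's utility $U\in\U$ is unknown and is fixed before the interaction.

In round $t=1,\dots,T$, an adversary who has seen the past presents a problem $x_t$, a finite nonempty feasible set $A_t\subseteq\mathcal Y$, and operators that transform feasible solutions into feasible solutions. A learner with $m$ \emph{proposals} shows a nonempty \emph{slate} $S_t\subseteq A_t$ of at most $m$ solutions. The expert selects one of them and applies $C_t\ge0$ operators, ending at $y'_t$. The learner sees the selection and the edits. The case $m=1$ is the interaction studied by \citet{gft14}.

The \emph{cost} of the round is $C_t$. A round with $C_t>0$ is a \emph{correction}, and $M_T$ denotes the number of corrections. Fix a threshold $\kappa\in[0,1)$ known to the learner. A correction is \emph{sound} if the expert starts from a member of $S_t$ of highest utility and every operator raises the utility by more than $\kappa$. Otherwise it is \emph{faulty}.

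\begin{assumption}[Mostly Sound Corrections]\label{as:sound}
At most $K$ corrections are faulty.
\end{assumption}

The learner does not know $K$. We use a strict inequality in order to include $\kappa=0$. An expert whose edits gain at least $\kappa_0>0$, as in \citet{gft14}, is sound for every $\kappa<\kappa_0$. Define the \emph{gain} of a sound correction by
\[
g_t=U(x_t,y'_t)-\max_{y\in S_t}U(x_t,y),
\]
and put $g_t=0$ in all other rounds. A sound correction has $\kappa C_t<g_t\le1$. Thus, for $K=0$ and $\kappa>0$, the total cost lies between $M_T$ and $M_T/\kappa$.

Our upper bounds allow the expert to stop editing at any time. In our lower bounds, a sound expert continues until no operator gains more than $\kappa$.

We measure the complexity of a class by small contests. Fix an integer $k\ge1$ and a scale $\gamma\ge0$. A \emph{test} is a pair $(x,Q)$ with $Q\subseteq\mathcal Y$ and $|Q|=k+1$. A solution $y\in Q$ \emph{wins} the test under $U$ if
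\[
U(x,y)>U(x,z)+\gamma\qquad\text{for all }z\in Q\setminus\{y\}.
\]
A test need not have a winner. For $V\subseteq\U$, let $V[x,Q,y]$ be the set of utilities in $V$ under which $y$ wins. The \emph{comparison dimension} $L^k_\gamma(V)\in\{-1,0,1,\dots,\infty\}$ is defined recursively. It is at least $0$ exactly when $V$ is nonempty. For $n\ge0$, it is at least $n+1$ exactly when some test satisfies $L^k_\gamma(V[x,Q,y])\ge n$ for all $y\in Q$.

The dimension is nondecreasing in $V$ and nonincreasing in $\gamma$. For $k=1$ it is the dimension of \citet{littlestone88}, applied to comparisons viewed as partial concepts \citep{ahhm21}. For larger $k$ it is the corresponding list dimension of \citet{msty23}. The definition makes no reference to operators or to large feasible sets.

\section{Learning Algorithms}

Three of our four learners keep a \emph{pool}, which is a finite list of nonempty subclasses of $\U$. Fix $k$ and $\gamma$, write $L(V)=L^k_\gamma(V)$, and suppose $L(\U)<\infty$.

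In round $t$, each pool member $V$ names a \emph{loser} $\ell_V(Q)$ in every $(k+1)$-subset $Q$ of $A_t$. This is an element $y\in Q$ that minimizes $L(V[x_t,Q,y])$. The \emph{child} $V\langle Q\rangle=V[x_t,Q,\ell_V(Q)]$ consists of the utilities under which the named loser in fact wins. By the definition of the dimension,
\begin{equation}\label{eq:drop}
L(V\langle Q\rangle)\le L(V)-1 .
\end{equation}

Call any map $\ell$ that picks one element from each $(k+1)$-subset of a finite set $A$ a \emph{rule of order $k$} on $A$. A rule of order one is a tournament, and it may contain cycles. For $S\subseteq A$ define
\[
\cl(S)=S\cup\{y\in A\setminus S:\ \ell(B\cup\{y\})=y\text{ for some }B\subseteq S\text{ with }|B|=k\}.
\]
The operation $\cl$ is monotone. We write $\cl^r$ for its $r$-fold iterate, and $\cl_V$ when the rule is $\ell_V$. A rule predicts that nothing in $\cl^r(S)$ is much better than the best member of $S$. If this prediction fails, the blame falls on a few tests.

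\begin{lemma}\label{lem:blame}
Let $S\ne\emptyset$ and $y\in\cl^r(S)$. From the rule alone, one can list at most $\sum_{j=0}^{r-1}k^j$ sets $Q$ with the following property. Whenever $U(x,y)>\max_{z\in S}U(x,z)+r\gamma$, there is a listed $Q$ for which $\ell(Q)$ wins $(x,Q)$ under $U$.
\end{lemma}

We therefore want slates from which every solution is reached in a number of steps independent of $|A|$. The next two lemmas provide them, for one rule and for a population of rules. All three lemmas are proved in Appendix A.

\begin{lemma}\label{lem:king}
For every rule of order $k$ on $A$, there is $S\subseteq A$ with $|S|\le k$ and $\cl^{k+1}(S)=A$.
\end{lemma}

\begin{lemma}\label{lem:slate}
For every distribution over rules of order $k\ge1$ on $A$, there is $S\subseteq A$ with $|S|\le6k^2-3k-1$ such that each $y\in A$ belongs to $\cl^2(S)$ with probability at least $1/6$.
\end{lemma}

For $k=1$, Lemma~\ref{lem:king} is the theorem of \citet{landau53} that every tournament has a king. For $k=1$, Lemma~\ref{lem:slate} gives a slate of size two. When the rules are linear orders, results of this kind are known for stable committees and Condorcet winning sets \citep{jmw20,charikar25}. We borrow from that work the idea of rounding a minimax lottery.

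\begin{algorithm}[t]
\caption{CoactivePool(class $\U$, order $k$, scale $\gamma$)}
\begin{algorithmic}
\STATE Start with the single pool member $\U$, of weight $1$.
\FOR{$t=1,\dots,T$}
\STATE Choose $S_t$ using the members' rules on $A_t$.
\IF{$C_t>0$}
\STATE Use $y'_t$ to reweight or remove members and to add children.
\STATE Discard empty children.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm 1 shows the common structure of the first three learners.

\medskip\noindent{\bf King (KING) ($k$ proposals, $\gamma=\kappa/(k+1)$).}
Take the first pool member $V$, and show the slate that Lemma~\ref{lem:king} gives for $\ell_V$. After a correction, replace $V$ by the children $V\langle Q\rangle$ for the sets $Q$ listed by Lemma~\ref{lem:blame}, with $y=y'_t$ and $r=k+1$. If the pool becomes empty, restart with $\U$. Weights are not used.

\medskip\noindent{\bf Slate (SLATE) ($6k^2-3k-1$ proposals, $\gamma=\kappa/2$).}
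The normalized weights define a distribution over rules. Show the slate given by Lemma~\ref{lem:slate}. After a correction, update every member $V$ with $y'_t\in\cl_V^2(S_t)$. If its weight was $w$, reduce it to $w/4$, and add the at most $k+1$ children given by Lemma~\ref{lem:blame} with $r=2$, each with weight $w/(4k+4)$. This learner does not use the expert's selection, which may be arbitrary when proposals are tied.

\medskip\noindent{\bf Lottery (LOT) (one proposal, $k=1$, $\gamma=\kappa/2$).}
For distinct $a,b\in A_t$, put $\tau_V(a,b)=1$ if $\ell_V(\{a,b\})=b$, and $\tau_V(a,b)=0$ otherwise. Put $\tau_V(a,a)=1/2$. Let $\bar\tau$ be the weighted average of these matrices. Since $\bar\tau(a,b)+\bar\tau(b,a)=1$, the minimax theorem gives a distribution $p$ on $A_t$ with
\begin{equation}\label{eq:lottery}
\sum_z p(z)\bar\tau(a,z)\le\tfrac12\quad\text{for all }a\in A_t,\quad\text{with equality when }p(a)>0 .
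\end{equation}
Equality holds because the $p$-average of the left side is $1/2$. Such a $p$ is called a maximal lottery \citep{fishburn84}, or a von Neumann winner in dueling bandits \citep{dudik15}.

Propose $y\sim p$. Define $s_V(a)=\sum_zp(z)\tau_V(a,z)$ and $\eta=1/(T+1)$. After a correction to $y'$, update each member $V$ of weight $w$ as follows.
\begin{itemize}
\item Give $V$ the weight $(1-\eta)\,w\,\bigl(1+\frac12(s_V(y')-s_V(y))\bigr)$.
\item For every $z$ with $\tau_V(y,z)=1$, add $V\langle\{y,z\}\rangle$ with weight $\eta wp(z)/2$.
\item For every $z$ with $\tau_V(z,y')=1$, add $V\langle\{z,y'\}\rangle$ with weight $\eta wp(z)/2$.
\end{itemize}
The score $s_V(a)$ is the share of the lottery that $V$ places below $a$. It substitutes for the utility values that we cannot estimate. A member whose comparisons are right tends to gain weight, because a correction overtakes the other likely proposals whose utility is close to that of $y$.

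\medskip\noindent{\bf Relabeling (REL) (one proposal).}
This learner replaces the pool by one online classifier, which predicts the preferred member of an unordered pair of solutions to a problem. Let $\bar\tau(a,b)$ be its current probability of preferring $a$ to $b$, with $\bar\tau(a,a)=1/2$. Propose $y\sim p$, where $p$ satisfies \eqref{eq:lottery}. After a correction to $y'$, draw a fresh $z\sim p$. Give the classifier one of the examples ``$y'$ is preferred to $z$'' and ``$z$ is preferred to $y$'', chosen by a fair coin. Skip the example if its two solutions coincide. A round takes $O(|A_t|^2)$ predictions, one linear program, and at most one classifier update.

\medskip
Each learner can also explore $A_t$ by local moves. It applies its selection rule within a working set and checks the rule's guarantee at every one-operator neighbor of a solution it might propose. If a neighbor fails the check, it joins the working set and the selection is repeated. The process ends because $A_t$ is finite. If $y'_t$ is taken to be the result of the expert's first edit, all the bounds on $M_T$ below remain valid. We do not bound the length of this search.

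\section{Cost Bounds}

Call $\U$ \emph{learnable with $k$ proposals} if, for every $\kappa\in(0,1)$ and $K=0$, some learner with $k$ proposals has worst-case expected average cost $\frac1T\E\sum_tC_t$ tending to zero. The learner may be randomized and may know $T$. Our main result characterizes this property. Its proof is in Appendix C.

\begin{theorem}\label{thm:char}
For every class $\U$ and every $k\ge1$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\U$ is learnable with $k$ proposals.
\item[(ii)] $\U$ is learnable with $k$ proposals when every feasible set has $k+1$ elements and every correction is a single move to the optimal solution.
\item[(iii)] $L^k_\gamma(\U)$ is finite for every $\gamma>0$.
\item[(iv)] For every $\kappa\in(0,1)$ and $K=0$, some deterministic learner with $k$ proposals has total cost bounded independently of $T$.
\end{enumerate}
\end{theorem}

The quantitative guarantee for REL needs an assumption on its classifier. It is the usual regret guarantee against a hypothesis class that contains a suitable predictor.

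\begin{assumption}[No-Regret Classifier]\label{as:regret}
There is a fixed predictor $h$ that prefers the better solution whenever the two values of $U$ differ by more than $\kappa/2$. On every adaptively generated sequence of at most $T$ labeled pairs, the classifier's expected number of errors exceeds that of $h$ by at most $\rho$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:sound}, the following bounds hold whenever the indicated dimension is finite. Here $q=1+k+\dots+k^k$.
\begin{align*}
\text{KING:}&& M_T&\le(K+1)(1+q+\dots+q^L)-1,&&L=L^k_{\kappa/(k+1)}(\U);\\
\text{SLATE:}&& M_T&\le8L\log_2(4k+4)+16K,&&L=L^k_{\kappa/2}(\U);\\
\text{LOT:}&& \E\textstyle\sum_t\sqrt{g_t}&\le\sqrt{10T\,(L\ln(T+1)+K+1)},&&L=L^1_{\kappa/2}(\U);\\
\text{REL:}&& \E\textstyle\sum_t\sqrt{g_t}&\le2\sqrt{T(2\rho+K)},&&\text{under Assumption~\ref{as:regret}.}
\end{align*}
\end{theorem}

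The proof is in Appendix B. With one proposal, KING incurs at most $(K+1)(2^{L+1}-1)-1$ corrections. With two proposals, SLATE incurs at most $24L+16K$. Neither bound depends on the horizon, the operators, or the number of feasible solutions.

A sound correction has $\sqrt{g_t}\ge\sqrt\kappa$ and $\sqrt{g_t}\ge g_t\ge\kappa C_t$. For $K=0$, $L\ge1$ and $\kappa>0$, LOT therefore satisfies
\[
\E M_T=O\Bigl(\sqrt{LT\log T/\kappa}\Bigr),\qquad
\frac1T\,\E\sum_tC_t=O\Bigl(\frac1\kappa\sqrt{\frac{L\log T}{T}}\Bigr).
\]
The second bound has the form of the Perceptron bound of \citet{gft14}, with $\sqrt{L\log T}$ in place of the product of the weight and feature norms. If $\kappa=0$ and each gain is at least an $\alpha$ fraction of the gap to the optimum, as in \citet{sj12}, then LOT has expected regret $O(\sqrt{LT\log T}/\alpha)$.

The next theorem, proved in Appendix C, shows what cannot be improved.

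\begin{theorem}\label{thm:lower}
Let $L\ge1$ be an integer and $T\ge2$. Take $K=0$ except in part (a).
\begin{enumerate}
\item[(a)] Some class with $L^1_0\le L$ forces every deterministic learner with one proposal to incur
$\min\{T,(K+1)(2^{L+1}-1)-1\}$ corrections.
\item[(b)] For $\kappa>0$, some class with $L^1_0\le L$ forces every randomized learner with one proposal to have
\[
\E M_T\ge\tfrac1{16}\min\Bigl\{T,\ 2^L,\ \sqrt{LT/(2\kappa\log_2T)}\Bigr\}.
\]
\item[(c)] For every $m$, some class with $L^1_0\le L$ forces every learner with $m$ proposals to have $\E M_T\ge\frac12\min\{T,L\}$.
\item[(d)] For every $m$ and every $\gamma>\kappa/2$, some class with $L^1_\gamma=0$ forces every learner with $m$ proposals to have $\E M_T=\Omega_m(T)$.
\item[(e)] For all $k\ge1$ and $n\ge2$, some class with $L^k_0\le k(k+1)\ln n$ forces every deterministic learner with $2k-1$ proposals to incur $\min\{T,n-1\}$ corrections.
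\end{enumerate}
\end{theorem}

Together, the two theorems give the optimal number of corrections for the hardest class with $L^1_{\kappa/2}\le L$, when $K=0$ and $\kappa>0$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Learner & Corrections & Precision\\
\hline
One proposal, deterministic & $\min\{T,2^{L+1}-2\}$ & exact\\
One proposal, randomized & $\min\{T,2^L,\sqrt{LT/\kappa}\}$ & factor $O(\log T)$\\
Two or more proposals & $\min\{T,L\}$ & constant factor\\
\hline
\end{tabular}
\end{center}
A second proposal can thus save an exponential factor, while further proposals improve the worst case by at most a constant. By part (d), the scale $\kappa/2$ cannot be replaced by any larger one. By part (e), a deterministic bound linear in $L^k$ requires at least $2k$ proposals.

\section{Examples}

The following counting bound is useful here and in the lower bounds. Suppose that each utility is assigned one of $N$ \emph{types}, and that in any test the utilities of one type produce at most $k$ different winners. Then
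\begin{equation}\label{eq:types}
L^k_\gamma(\U)\le\frac{\ln N}{\ln(1+1/k)}\le(k+1)\ln N .
\end{equation}
Indeed, among the $k+1$ outcomes of a test, one retains at most a $k/(k+1)$ fraction of the types still present. Following such outcomes through $n$ levels of the recursion leaves at least one type, so $N(k/(k+1))^n\ge1$. For $k=1$ the first bound is $\log_2N$.

\medskip\noindent{\bf Linear Utilities.}
If features have norm at most $R$ and weights have norm at most $B$, the Perceptron mistake bound, applied to feature differences, gives $L^1_\gamma\le(2RB/\gamma)^2$. Theorem~\ref{thm:char} thus recovers the bounded total cost proved by \citet{gft14}. Their algorithm remains the better choice for this class.

\medskip\noindent{\bf Networks with Unknown Response Curves.}
Let $U(x,y)=\psi_x(f(x,y))$, where $f$ is a network described by $b$ bits and each $\psi_x:\mathbb R\to[0,1]$ is an arbitrary nondecreasing function. The values on a new problem are unpredictable, since $\psi_x$ could be identically $0$ or identically $1$. Nevertheless, taking $f$ as the type gives $L^1_0\le b$. With two proposals, SLATE incurs at most $24b+16K$ corrections, however small the improvements are.

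\medskip\noindent{\bf Several Anonymous Experts.}
Suppose that $k$ such networks belong to $k$ experts, and that each problem is assigned to one of them in an arbitrary, hidden way. Taking the $k$-tuple of networks as the type gives $L^k_0\le k(k+1)b$. Hence $k$ proposals suffice for learning. With $O(k^2)$ proposals there are $O(bk^2\log(2k)+K)$ corrections.

\medskip\noindent{\bf A Hidden Budget.}
Let $U_\theta(x,y)=y$ for $y\le\theta$ and $U_\theta(x,y)=0$ otherwise, with $y,\theta\in[0,1]$. Fix $0<\gamma<1/4$. For $b,\theta>1/2$, the test $\{1/4,b\}$ is won by $b$ if $\theta\ge b$ and by $1/4$ otherwise. Repeated bisection gives $L^1_\gamma=\infty$.

Now consider a test $a<b<c$. A win for $a$ requires $\theta<b$, and a win for $c$ requires $\theta\ge c>b+\gamma$. If both are possible, the remaining parameter set has diameter more than $\gamma$, and one of these outcomes at least halves the diameter. Thus $L^2_\gamma\le1+\log_2(1/\gamma)$. This one-parameter class is learnable with two proposals but not with one.

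\section{Conclusions}

We have characterized the utility classes for which an expert's editing effort can be made to vanish, for every number of proposals. Local edits suffice whenever optimal solutions do. The amount of effort, however, depends strongly on how solutions are presented. Randomizing the proposal replaces an exponential dependence on the dimension by a square root, at the price of growth with the horizon. Offering two proposals avoids both.

Several questions remain. The necessary condition in Theorem~\ref{thm:char} uses the adversary's freedom to choose feasible sets and operators, so a particular domain may be easier than its utility class suggests. The pool learners can use exponentially many subclasses, and we do not know an efficient reduction that matches SLATE. The bounds for randomized learners differ by a logarithmic factor. Finally, the number of proposals needed for a deterministic bound linear in $L^k$ lies between $2k$ and $6k^2-3k-1$, and these agree only for $k=1$.

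\section{Appendix A: Proofs of Lemmas 1--3}

\begin{proof}[Proof of Lemma~\ref{lem:blame}]
Write $u=U(x,\cdot)$ and use induction on $r$. If $r=0$, then $y\in S$, the premise is false, and the empty list works. Let $r\ge1$. If $y\in\cl^{r-1}(S)$, use its list for $r-1$.

Otherwise $y=\ell(B\cup\{y\})$ for some $k$-subset $B$ of $\cl^{r-1}(S)$. List $B\cup\{y\}$ together with the lists of the $k$ elements of $B$. This gives the stated size. Suppose the premise holds and $y$ does not win $(x,B\cup\{y\})$. Then some $z\in B$ has
\[
u(z)\ge u(y)-\gamma>\max_Su+(r-1)\gamma,
\]
and the list of $z$ contains the required set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:king}]
Use induction on $k$, starting at $k=0$. A rule of order zero has $\ell(\{y\})=y$ for every $y$, so $\cl(\emptyset)=A$.

Let $k\ge1$. Among sets of size at most $k$, choose $S$ so that $W=\cl^k(S)$ is as large as possible. Suppose that some $y\in A$ lies outside $\cl(W)$. Then $y\notin W$, and $\ell(B\cup\{y\})\in B$ for every $k$-subset $B$ of $W$. Hence
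\[
\ell'(B)=\ell(B\cup\{y\})
\]
is a rule of order $k-1$ on $W$. Denote its operation by $\cl'$. By induction, there is $S'\subseteq W$ with $|S'|\le k-1$ and $(\cl')^k(S')=W$.

For every $R\subseteq W$ we have $\cl'(R)\cup\{y\}\subseteq\cl(R\cup\{y\})$. Indeed, if a $(k-1)$-subset $B'$ of $R$ witnesses $z\in\cl'(R)$, then $B'\cup\{y\}$ witnesses $z\in\cl(R\cup\{y\})$. Applying this inclusion $k$ times gives $\cl^k(S'\cup\{y\})\supseteq W\cup\{y\}$, which contradicts the choice of $S$. Therefore $\cl^{k+1}(S)=\cl(W)=A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slate}]
We apply $\cl$ to a tuple by applying it to the set of its entries. For any fixed rule and independent, identically distributed $z_0,\dots,z_j\in A$,
\begin{equation}\label{eq:sample}
\Pr[z_0\notin\cl(z_1,\dots,z_j)]\le\frac{k}{j+1}.
\end{equation}
To see this, call an index \emph{free} if its entry lies outside $\cl$ of the other entries. Free indices carry distinct entries. There cannot be $k+1$ of them, since the loser among their entries would belong to $\cl$ of the other $k$. Exchangeability now gives \eqref{eq:sample}.

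Put $b=2k-1$ and $m=3kb-1=6k^2-3k-1$. Consider the finite zero-sum game in which a minimizer picks $B\in A^b$, a maximizer picks $y\in A$, and the payoff is $\Pr_\ell[y\notin\cl(B)]$. Against any distribution of $y$, the minimizer can sample the entries of $B$ independently from that same distribution. By \eqref{eq:sample}, the payoff is then at most $1/2$. The minimax theorem gives one distribution of $B$, independent of $\ell$, such that
\[
\Pr_{\ell,B}[y\notin\cl(B)]\le\tfrac12\qquad\text{for every }y\in A.
\]

Let $\nu$ be the distribution of a uniformly chosen entry of $B$. By \eqref{eq:sample} and averaging, some fixed $S\in A^m$ has $\Pr_{\ell,\,z\sim\nu}[z\notin\cl(S)]\le k/(m+1)$. A union bound over the entries of $B$ gives
\[
\Pr_{\ell,B}[B\not\subseteq\cl(S)]\le\frac{bk}{m+1}=\tfrac13 .
\]
For each $y$, both $y\in\cl(B)$ and $B\subseteq\cl(S)$ therefore hold with probability at least $1/6$. Together they imply $y\in\cl^2(S)$.
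\end{proof}

\section{Appendix B: Proof of Theorem 2}

Call a pool member \emph{valid} if it contains the expert's utility $U$.

\medskip\noindent{\bf KING.}
Divide time into epochs at the restarts. The subclasses created in one epoch form a tree rooted at $\U$. Each node has at most $q$ children by Lemma~\ref{lem:blame}, and the depth is at most $L$ by \eqref{eq:drop}. The tree thus has at most $D=1+q+\dots+q^L$ nodes. Each correction removes one node from the pool. A completed epoch has at most $D$ corrections, and the last epoch, whose pool is nonempty, has at most $D-1$.

A sound correction has gain greater than $(k+1)\gamma$. If it removes a valid member, Lemma~\ref{lem:blame} supplies a valid child. Every completed epoch therefore contains a faulty correction, and $M_T\le KD+D-1$.

\medskip\noindent{\bf SLATE.}
At every correction, Lemma~\ref{lem:slate} ensures that members holding at least $1/6$ of the weight are updated. Such a member and its new children retain at most half of its weight. The final total weight is thus at most $(11/12)^{M_T}$.

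Follow one valid member, starting with $\U$. When it is updated by a sound correction, move to a valid child, which exists by Lemma~\ref{lem:blame}. When it is updated by a faulty correction, stay with it. By \eqref{eq:drop}, we move at most $L$ times. Hence
\[
(4k+4)^{-L}\,4^{-K}\le(11/12)^{M_T}.
\]
The bound follows from $\log_2(12/11)>1/8$.

\medskip\noindent{\bf Two Estimates for Lotteries.}
Fix a round. Write $u=U(x_t,\cdot)$ and $\gamma=\kappa/2$, and let $\E_t$ denote expectation given everything that precedes the draw of $y\sim p$. Let $\tau$ be a $[0,1]$-valued matrix with $\tau(a,b)+\tau(b,a)=1$. After a sound correction from $y$ to $y'$, define
\[
c_t(\tau)=\sum_{z:\ u(z)<u(y')-\gamma}p(z)\,\tau(z,y)\ \in[0,1].
\]
In all other rounds put $c_t(\tau)=0$.

First, suppose that $\tau$ is a tournament matrix, so that its off-diagonal entries are $0$ or $1$. Let $s(a)=\sum_zp(z)\tau(a,z)$, and measure the relevant errors of $\tau$ by
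\[
\delta(\tau)=p\{z:\tau(y,z)=1,\ u(z)>u(y)+\gamma\}+p\{z:\tau(z,y')=1,\ u(y')>u(z)+\gamma\}.
\]
Then every sound correction satisfies
\begin{equation}\label{eq:score}
s(y')-s(y)\ge c_t(\tau)-\delta(\tau).
\end{equation}
We check this term by term. If $u(z)<u(y')-\gamma$, then $z\ne y'$ and
$\tau(y',z)-\tau(y,z)=\tau(z,y)-\tau(z,y')$.
The first term on the right is counted in $c_t$ and the second in $\delta$. For any other $z$, we have $u(z)\ge u(y')-\gamma>u(y)+\gamma$. Then $z\ne y$ and $\tau(y',z)-\tau(y,z)\ge-\tau(y,z)$, and this loss is counted in $\delta$.

Second, for any $\tau$ determined before the draw,
\begin{equation}\label{eq:overlap}
\E_t\,c_t(\tau)\ge\tfrac14\bigl(\E_t\sqrt{g_t}\bigr)^2 .
\end{equation}
To prove this, let $I=[u(y),u(y')-\gamma)$ after a sound correction, and $I=\emptyset$ otherwise. Then $I\subseteq[0,1]$, and its length satisfies $|I|\ge g_t/2$. Let $(z,J)$ be a conditionally independent copy of $(y,I)$, so that $z\sim p$. If $I$ and $J$ intersect, then the correction of $y$ is sound and $u(z)<u(y')-\gamma$. Consequently
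\[
\E_t\,c_t(\tau)\ge\E_t\bigl[\tau(z,y)\mathbf 1\{I\cap J\ne\emptyset\}\bigr]=\tfrac12\Pr\nolimits_t[I\cap J\ne\emptyset].
\]
The equality follows by exchanging the two copies and using $\tau(z,y)+\tau(y,z)=1$.

Put $f(v)=\E_t[\mathbf 1\{v\in I\}/\sqrt{|I|}\,]$, reading $0/0$ as $0$. Since $|I\cap J|\le\sqrt{|I||J|}$, independence and Cauchy--Schwarz give
\[
\Pr\nolimits_t[I\cap J\ne\emptyset]\ge\E_t\frac{|I\cap J|}{\sqrt{|I||J|}}=\int_0^1f^2\ge\Bigl(\int_0^1f\Bigr)^2=\bigl(\E_t\sqrt{|I|}\bigr)^2\ge\tfrac12\bigl(\E_t\sqrt{g_t}\bigr)^2 .
\]
This proves \eqref{eq:overlap}. If each $\tau_t$ is determined before the draw in round $t$, another application of Cauchy--Schwarz yields
\begin{equation}\label{eq:sum}
\E\sum_t\sqrt{g_t}\le2\Bigl(T\,\E\sum_tc_t(\tau_t)\Bigr)^{1/2}.
\end{equation}

\medskip\noindent{\bf LOT.}
By \eqref{eq:lottery}, the weighted average of $s_V(y')-s_V(y)$ is nonpositive at every correction. The old members therefore retain at most a $1-\eta$ fraction of the total weight, and the children receive at most an $\eta$ fraction. The total weight never exceeds $1$.

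At the start of round $t$, with $w(V)$ denoting the current weights, define
\[
\Phi_t=\sum_{V\text{ valid}}w(V)\,\eta^{L(V)},\qquad
\tau_t=\frac1{\Phi_t}\sum_{V\text{ valid}}w(V)\,\eta^{L(V)}\,\tau_V .
\]
We have $\Phi_1=\eta^L$ and $0<\Phi_t\le1$. The matrix $\tau_t$ depends on $U$, but it is determined before the draw.

Consider a sound correction and a valid member $V$ of weight $w$. Its new valid children have total weight $\eta w\,\delta(\tau_V)/2$, and each has dimension at most $L(V)-1$. By \eqref{eq:score}, the combined contribution of $V$ and these children to $\Phi_{t+1}$ is at least $w\eta^{L(V)}$ times
\[
(1-\eta)\Bigl(1+\frac{c_t(\tau_V)-\delta(\tau_V)}2\Bigr)+\frac{\delta(\tau_V)}2
\ \ge\ (1-\eta)\Bigl(1+\frac{c_t(\tau_V)}2\Bigr).
\]
Since $c_t$ is linear, summing over $V$ gives $\Phi_{t+1}\ge(1-\eta)(1+c_t(\tau_t)/2)\Phi_t$.

After a faulty correction, $\Phi_{t+1}\ge(1-\eta)\Phi_t/2$, because scores lie in $[0,1]$. Without a correction, $\Phi$ is unchanged. For $c\in[0,1]$ we have $\ln(1+c/2)\ge2c/5$, and also $T\ln(1-\eta)\ge-1$. Therefore
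\[
0\ge\ln\Phi_{T+1}\ge-L\ln(T+1)-1-K\ln2+\tfrac25\sum_tc_t(\tau_t).
\]
Thus $\sum_tc_t(\tau_t)\le\frac52(L\ln(T+1)+K+1)$, and \eqref{eq:sum} gives the bound.

\medskip\noindent{\bf REL.}
Let $\tau_t$ be the tournament matrix of $h$ on the current problem. Condition on a correction from $y$ to $y'$. A predictor with score function $s$ agrees with the generated example with probability
\[
\tfrac12+\tfrac12\bigl(s(y')-s(y)\bigr).
\]
Here a skipped example counts as half an agreement for every predictor, which does not affect regret.

For the classifier, this probability is at most $1/2$ by \eqref{eq:lottery}. For $h$ we have $\delta(\tau_t)=0$, so by \eqref{eq:score} it is at least $1/2+c_t(\tau_t)/2$ after a sound correction. After a faulty correction it is at least $0$. Assumption~\ref{as:regret} now gives
\[
\rho\ge\tfrac12\,\E\sum_tc_t(\tau_t)-\tfrac12K,
\]
and \eqref{eq:sum} completes the proof. \qed

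\section{Appendix C: Proofs of Theorems 1 and 3}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate. The bound for KING, together with $C_t\le1/\kappa$, gives (iii)$\Rightarrow$(iv). It remains to show that (ii) fails if $L^k_\kappa(\U)=\infty$ for some $\kappa>0$. Such a $\kappa$ is necessarily below $1$. Write $L=L^k_\kappa$ and $a(V)=L(V)+1$.

The expert's selection among losing solutions could reveal information about later winners. To prevent this, we first prove
\begin{equation}\label{eq:union}
a(V\cup V')\le a(V)+a(V').
\end{equation}
We show by induction on $n$ that $L(V\cup V')\ge n$ implies $a(V)+a(V')\ge n+1$. This is clear if $n=0$, if $V$ is empty, or if $L(V)=\infty$. Otherwise take a test all of whose outcomes leave the union with dimension at least $n-1$. Some outcome $y$ has $a(V[x,Q,y])\le a(V)-1$. The induction hypothesis then gives
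\[
n\le a(V[x,Q,y])+a(V'[x,Q,y])\le a(V)-1+a(V').
\]

Fix a tie-breaking order on each test. Each class $V[x,Q,y]$ splits into at most $k!$ parts according to the ranking of $Q$. By \eqref{eq:union}, some part retains at least a $1/k!$ fraction of the value of $a$. Set $N_0=0$ and $N_{n+1}=k!(N_n+1)$. By induction, every class of dimension at least $N_n$ has a complete $(k+1)$-ary tree of depth $n$ with the following properties. Each internal node is a test. Its outgoing edges carry the $k+1$ different winners, each with a ranking of the test. Every root-to-leaf path is realized by a utility in the class.

Take such a tree of depth $T$ for $\U$. Choose a uniformly random path, and fix a utility $U$ that realizes it. Present the tests on the path as the problems and feasible sets, with every move available as an operator. The expert selects the highest-ranked proposal and, unless it is the winner, moves to the winner. These corrections are sound and end at the optimum.

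The feedback before round $t$ depends only on the slates and the first $t-1$ edges. The next winner is therefore uniform given the learner's information, and a slate of at most $k$ solutions misses it with probability at least $1/(k+1)$. For some $U$, the expected average cost is at least $1/(k+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Say that a function on $\Z_n$ has \emph{peak $\theta$} if it is nondecreasing along $\theta+1,\theta+2,\dots,\theta$. Two functions with the same peak never have opposite strict preferences. Each round below uses a new problem. Where the utility is random, it is drawn before the interaction, and averaging gives a fixed utility with the claimed bound. The expert breaks ties by a fixed order.

\medskip\noindent{\bf (a)}
We adapt the Condorcet cycle argument of \citet{amm26}. Let $n=2^{L+1}-1$ and $A_t=\Z_n$, with the single operator $y\mapsto y+1$. Let $\U$ consist of all utilities for which the functions $U(x,\cdot)$ have a common peak. By \eqref{eq:types}, $L^1_0\le\lfloor\log_2n\rfloor=L$.

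Answer each proposal $y_t$ with $y_t+1$, for $\min\{T,(K+1)n-1\}$ rounds. Some $\theta$ is proposed at most $K$ times. When $y_t\ne\theta$, let $U(x_t,\cdot)$ be the indicator of the arc $\{y_t+1,\dots,\theta\}$. On all other problems let it be zero. Then $U\in\U$, and only the rounds with $y_t=\theta$ are faulty. The learner is deterministic, so this $U$ can be fixed in advance.

\medskip\noindent{\bf (b)}
Let $s\ge1$ be the largest power of two strictly below $1/\kappa$, so that $s\ge1/(2\kappa)$. Suppose that an integer $c\ge1$ and a power of two $n\ge2$ satisfy
\begin{equation}\label{eq:params}
c\log_2n\le L,\qquad cn\le T,\qquad cn^2\le2sT .
\end{equation}
We show that $cn/8$ expected corrections can be forced. Put $d=\max\{2,n/s\}$, which divides $n$. Use $c$ stages of $nd/2$ rounds each. They fit within $T$ rounds by \eqref{eq:params}. The feasible set and operator are as in (a). The class consists of the utilities with a common peak within each stage. There are $n^c$ types, so $L^1_0\le L$.

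Draw each stage's peak $\theta$ uniformly, and draw a uniform residue $r_t$ modulo $d$ for each round, all independently. Mark the positions congruent to $r_t$. Let $U(x_t,y)$ be $d/n$ times the number of marked positions strictly before $y$ in the order $\theta+1,\dots,\theta$. These values lie in $[0,1]$, and $d/n\ge1/s>\kappa$. The operator gains more than $\kappa$ exactly at marked positions other than $\theta$. Marked positions are not adjacent, so each correction consists of one edit.

Simulate a stage with an expert who corrects every marked proposal. The simulation is independent of this stage's $\theta$. Its number $X$ of marked proposals is binomial with mean $\mu=n/2\ge1$. With probability at least $1/2$ over $\theta$, none of the first $\min\{X,\mu\}$ marked proposals equals $\theta$. In that event, the real run agrees with the simulation through all those proposals. The expected number of corrections in the stage is thus at least
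\[
\tfrac12\E\min\{X,\mu\}=\tfrac12\bigl(\mu-\tfrac12\E|X-\mu|\bigr)\ge\tfrac12\bigl(\mu-\tfrac12\sqrt\mu\bigr)\ge n/8 .
\]

It remains to choose $c$ and $n$. Let $H=\min\{T,2^L,\sqrt{sLT/\log_2T}\}$. If $H<2$, take $c=1$ and $n=2$. Otherwise put
\[
c_0=\max\{1,\lfloor L/\log_2T\rfloor\},\qquad c=\min\{c_0,\lfloor H/2\rfloor\},
\]
and let $n$ be the largest power of two with $cn\le H$. Then $n\ge2$ and $cn\le T$. The first condition in \eqref{eq:params} follows from $n\le2^L$ when $c=1$, and from $c\le L/\log_2T$ when $c>1$. For the third, if $c=c_0$, then $c\ge L/(2\log_2T)$ and $cn^2\le H^2/c\le2sT$. If $c=\lfloor H/2\rfloor$, then $n=2$ and $cn^2\le2T$. In every case $cn\ge H/2$, which gives at least $H/16$ expected corrections.

\medskip\noindent{\bf (c)}
Take $L$ problems and $2m$ solutions, with every move available. On problem $i$, the utility is the indicator of an arbitrary solution $\theta_i$. A win on problem $i$ determines $\theta_i$, after which no test on that problem has two possible winners. Hence $L^1_0\le L$. Draw the $\theta_i$ independently and uniformly, and present each problem once. Each slate misses $\theta_i$, and is corrected to it, with probability at least $1/2$.

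\medskip\noindent{\bf (d)}
By monotonicity in the scale, we may assume $\kappa/2<\gamma\le1/2$. \citet{erdos63} proved that, for every $m$, there is a finite tournament in which each set of at most $m$ vertices is beaten by a common vertex. Take its $n$ vertices as the solutions, with every move available. On each problem, the utility may choose any vertex $v$. It takes the value $2\gamma$ at $v$, the value $0$ at the vertices beaten by $v$, and the value $\gamma$ elsewhere.

Every difference greater than $\gamma$ agrees with the tournament, so $L^1_\gamma=0$. Choose $v$ independently and uniformly for each problem. With probability at least $1/n$, it beats the whole slate. The expert then moves to $v$ and gains $2\gamma>\kappa$. Hence $\E M_T\ge T/n$.

\medskip\noindent{\bf (e)}
Take $k$ disjoint copies of $\Z_n$, with every move available. The class consists of the utilities whose restriction to copy $i$ has the same peak $\theta_i$ on every problem. Given the peaks, a test has at most one possible winner in each copy. By \eqref{eq:types}, $L^k_0\le k(k+1)\ln n$.

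A slate of at most $2k-1$ solutions meets some copy $i$ in at most one position. Call that position $y$, choosing it arbitrarily if there is none, and answer with $y+1$ in that copy. After at most $n-1$ rounds, every copy has a position that has never served as $y$. Make it the peak of that copy. For each round, let the utility be the indicator of the arc $\{y+1,\dots,\theta_i\}$ in the chosen copy. Every proposal has utility $0$ and every answer has utility $1$, so all these corrections are sound. As in (a), the utility can be fixed in advance.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alon et al.(2021)]{ahhm21}
Alon, N.; Hanneke, S.; Holzman, R.; and Moran, S. 2021. A theory of PAC learnability of partial concept classes. In \emph{FOCS}.

\bibitem[Alon, Moran, and Moran(2026)]{amm26}
Alon, N.; Moran, S.; and Moran, S. 2026. Sorting from counterexamples. arXiv:2608.21579.

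\bibitem[Charikar et al.(2025)]{charikar25}
Charikar, M.; Lassota, A.; Ramakrishnan, P.; Vetta, A.; and Wang, K. 2025. Six candidates are often enough to win a voter majority. In \emph{STOC}.

\bibitem[Chase and Freitag(2020)]{cf20}
Chase, H., and Freitag, J. 2020. Bounds in query learning. In \emph{COLT}.

\bibitem[Dud\'ik et al.(2015)]{dudik15}
Dud\'ik, M.; Hofmann, K.; Schapire, R.; Slivkins, A.; and Zoghi, M. 2015. Contextual dueling bandits. In \emph{COLT}.

\bibitem[Erd\H{o}s(1963)]{erdos63}
Erd\H{o}s, P. 1963. On a problem in graph theory. \emph{The Mathematical Gazette} 47.

\bibitem[Fishburn(1984)]{fishburn84}
Fishburn, P. 1984. Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies} 51.

\bibitem[Goetschalckx, Fern, and Tadepalli(2014)]{gft14}
Goetschalckx, R.; Fern, A.; and Tadepalli, P. 2014. Coactive learning for locally optimal problem solving. In \emph{AAAI}. arXiv:1404.5511.

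\bibitem[Gollapudi et al.(2021)]{gollapudi21}
Gollapudi, S.; Guruganesh, G.; Kollias, K.; Manurangsi, P.; Paes Leme, R.; and Schneider, J. 2021. Contextual recommendations and low-regret cutting-plane algorithms. In \emph{NeurIPS}.

\bibitem[Gupta et al.(2026)]{gupta26}
Gupta, A.; Guruganesh, G.; Lin, H.; Mirrokni, V.; Paes Leme, R.; and Woodruff, D. 2026. Optimal and efficient online inverse optimization. arXiv:2610.08735.

\bibitem[Hanneke, Livni, and Moran(2021)]{hlm21}
Hanneke, S.; Livni, R.; and Moran, S. 2021. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{COLT}. arXiv:2102.01646.

\bibitem[Jiang, Munagala, and Wang(2020)]{jmw20}
Jiang, Z.; Munagala, K.; and Wang, K. 2020. Approximately stable committee selection. In \emph{STOC}.

\bibitem[Joshi et al.(2025)]{joshi25}
Joshi, N., et al. 2025. Learning to answer from correct demonstrations. arXiv preprint.

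\bibitem[Kitaoka(2026)]{kitaoka26}
Kitaoka, A. 2026. Online inverse integer linear optimization via small-gradient skipping: Constant regret and finite mistakes. arXiv:2609.09809.

\bibitem[Landau(1953)]{landau53}
Landau, H. G. 1953. On dominance relations and the structure of animal societies: III. \emph{Bulletin of Mathematical Biophysics} 15.

\bibitem[Littlestone(1988)]{littlestone88}
Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning} 2.

\bibitem[Moran et al.(2023)]{msty23}
Moran, S.; Sharon, O.; Tsubari, I.; and Yosebashvili, S. 2023. List online classification. In \emph{COLT}.

\bibitem[Sakaue(2026)]{sakaue26}
Sakaue, S. 2026. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.

\bibitem[Shivaswamy and Joachims(2012)]{sj12}
Shivaswamy, P., and Joachims, T. 2012. Online structured prediction via coactive learning. In \emph{ICML}. arXiv:1205.4213.

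\end{thebibliography}

\section{Acknowledgements}

The pool learners split weighted copies of a mistake-bounded learner when feedback is ambiguous. This technique comes from P.~Auer and P.~Long, ``Structural results about on-line learning models with and without queries,'' \emph{Machine Learning} 36, 1999. \citet{hlm21} use it with weighted subclasses, as we do.

\end{document}
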